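# Bootstrap in High Dimension with Two Resamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a sampling distribution by the bootstrap ordinarily requires a number of model refits that tends to infinity. We determine when a bounded number is enough for the norm of an approximately Gaussian estimation error. In the Gaussian model, for any sequence of norms and covariance matrices, there are only two cases. Either one explicit method consistently estimates the whole distribution from **two** resamples, or no method with a bounded number of resamples is consistent uniformly over nearby covariances. A single matrix norm decides between the cases, and two cannot be replaced by one. Finite-sample bounds carry the positive result over to the nonparametric bootstrap whenever a high-dimensional central limit theorem holds. In particular, for a diverging number of targets with comparable variances and weak dependence, two resamples give asymptotically exact simultaneous intervals. The main tool is a Benjamini–Kalai–Schramm theorem for symmetric convex sets, which we prove.

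## 1. Introduction

Each bootstrap resample costs a model fit. The cheap bootstrap of Lam (2022) keeps their number $B$ small by using a Student pivot, and Lam and Liu (2023) proved that it stays valid for a scalar target in many high-dimensional models. Its intervals are wider than those of the ideal bootstrap, which uses $B=\infty$. For a scalar target this loss cannot be avoided within a natural class of procedures (He and Lam, 2024).

A large model, however, returns thousands of estimates at every fit. A joint confidence region for them requires the distribution of a norm of the error vector, most often its largest coordinate. This suggests a stronger question than validity: *When can a bounded number of resamples reproduce the entire ideal bootstrap distribution?* In fixed dimension the answer is never. We show that high dimension can change this. The contributions are the following.

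**A Dichotomy for All Norms:** In the Gaussian model we define an index $\chi$ of the norm and the covariance. If $\chi\to0$, averaging over rotations of two resamples is consistent in Kolmogorov distance. Otherwise no method with bounded $B$ is consistent uniformly over a small neighborhood of the covariance, even if it is told the neighborhood. One resample can fail however small $\chi$ is.

**Noise Sensitivity of Convex Sets:** We prove that if the degree-two Hermite weights of symmetric convex sets vanish, then so do their weights at every fixed positive degree. There is no restriction on dimension. This is what makes our necessary and sufficient conditions coincide.

**Finite-Sample Bounds for Simultaneous Intervals:** Given Gaussian approximations for the estimate and for one resample, we bound the coverage error. For comparable variances and a covariance of operator norm $p^{o(1)}$, the Monte Carlo variance for the maximum of $p$ errors is $O((\log p)^{-(B-1)/2})$ in the Gaussian model. For sub-exponential sample means with such covariances, two resamples suffice when $p\to\infty$ and $\log p=o(n^{1/7})$.

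*Notation.* $Z$ is a standard Gaussian vector, and $\Phi,\phi$ are the standard normal distribution function and density. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm. The operator norm is $\|\cdot\|_{\rm op}$, and Sym averages a tensor over all permutations of its indices. $W_k(f)$ is the squared $L^2$ norm of the degree-$k$ Hermite component of $f$, and $W_k(K)=W_k(1_K)$. $C$ denotes universal constants.

## 2. Background on Bootstrap Methods

Let $\hat\psi_n$ estimate $\psi\in\mathbb R^p$ from $n$ observations. Let $\hat\psi_n^{*b}$ be the estimates from $B$ independent resamples, and put
$$D_b=\sqrt n(\hat\psi_n^{*b}-\hat\psi_n).$$
Fix a norm $N$. The usual bootstrap estimates the law of $N(\sqrt n(\hat\psi_n-\psi))$ by the empirical law of the $N(D_b)$. This has $B$ atoms, so it cannot be consistent for bounded $B$.

If the $D_b$ are independent centered Gaussians with a common covariance, every combination $\sum_b s_bD_b$ with $\|s\|=1$ is distributed as a resample. We use all of them. The *spherical bootstrap* is
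$$\hat F_B(t)=P_s\Big(N\Big(\sum_{b=1}^B s_bD_b\Big)\le t\Big),\qquad s\text{ uniform on the unit sphere of }\mathbb R^B.$$
For $B=2$, this is the law of $N(D_1\cos\vartheta+D_2\sin\vartheta)$ at a uniform angle. Computing it requires no further model fits. The confidence region is
$$\mathcal C=\{\psi':N(\sqrt n(\hat\psi_n-\psi'))\le\hat q\},\qquad \hat q=\inf\{t:\hat F_B(t)\ge1-\alpha\}.$$

## 3. High-Dimensional Bounds with Two Resamples

We first treat all norms in the Gaussian model (Section 3.1), then actual resamples (Section 3.2), and finally particular norms (Sections 3.3 and 3.4). Proofs are in the Appendix.

### 3.1 General Norms

In the *Gaussian model*, $D_1,\dots,D_B$ are i.i.d. $\mathcal N(0,\Sigma)$ with unknown $\Sigma\ne0$. The target is the continuous distribution function
$$F_\Sigma(t)=P(Z\in K_t),\qquad K_t=\{z:N(\Sigma^{1/2}z)\le t\}.$$
The estimator $\hat F_B$ is unbiased for it. Write $V_B=\sup_t\operatorname{Var}\hat F_B(t)$, and define
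$$J(K)=E[1_K(Z)(I-ZZ^\top)],\qquad \chi=\max_t\|J(K_t)\|.$$
Our neighborhood of $\Sigma$ is
$$\mathcal U(\Sigma)=\{\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}:\Delta=\Delta^\top,\ \|\Delta\|\le1/4\}.$$

**Theorem 3.1.** *There is a universal function $\Omega$, with $\Omega(x)\to0$ as $x\to0$, such that the following hold in the Gaussian model for every $p$, $N$ and $\Sigma\neq0$.*

*(a) $V_B\le\Omega(\chi)$ for all $B\ge2$, and*
$$\sup_{\Sigma'\in\mathcal U(\Sigma)}E_{\Sigma'}\|\hat F_2-F_{\Sigma'}\|_\infty\le\Omega(\chi).$$

*(b) Let $\tilde F$ be any estimator based on $B$ resamples, possibly randomized and depending on $\Sigma$. For some $\Sigma'\in\mathcal U(\Sigma)$,*
$$P_{\Sigma'}\Big(\|\tilde F-F_{\Sigma'}\|_\infty\ge\frac{\chi^2}{32\sqrt B}\Big)\ge\frac13.$$

Along any sequence of problems, three statements are therefore equivalent:

- $\chi\to0$.
- Some method with bounded $B$ is consistent uniformly on $\mathcal U(\Sigma)$.
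- The spherical bootstrap with $B=2$ is consistent uniformly on $\mathcal U(\Sigma)$.

Part (b) also limits methods that choose their resampling weights adaptively and see only the resulting estimates. For i.i.d. $\mathcal N(0,\Sigma)$ data, orthogonalizing the weight vectors shows that $B$ such weighted means can be simulated from $B$ independent $\mathcal N(0,\Sigma)$ vectors.

The difficulty lies in (a). The variance of $\hat F_2(t)$ involves every even Hermite degree, whereas $\chi$ controls only $W_2(K_t)=\|J(K_t)\|^2/2$. Convexity closes this gap.

**Theorem 3.2.** *Let $K_n=-K_n$ be closed convex sets in spaces of arbitrary finite dimensions. If $W_2(K_n)\to0$, then $W_k(K_n)\to0$ for every fixed $k\ge1$.*

Equivalently, membership in $K_n$ becomes asymptotically independent for two standard Gaussian vectors with any fixed correlation $\rho\in(0,1)$. This property is called noise sensitivity.

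**Proof sketch of Theorem 3.2.** *Step 1:* Ehrhard's inequality reduces the claim to one about a convex Lipschitz function $g$.

*Step 2:* Let $T_j$ be the $j$th derivative tensor of a Gaussian smoothing of $g$. For every $\eta>0$, we prove
$$\|T_3\|^2\le(1+\eta)\|T_2\|\|T_4\|+C_\eta\|T_2\|^2,$$
with $C_\eta$ independent of dimension. The leading constant must be arbitrarily close to one.

*Step 3:* It follows that $u(\rho)=\sum_kk(k-1)W_k(g)\rho^{k-2}$ satisfies $u'\le(1+\eta)\sqrt{uu''}+C_\eta u$.

*Step 4:* A limit of such functions cannot vanish to a finite order $m\geq1$ at zero, since $m>\sqrt{m(m-1)}$. A limit that vanishes at zero therefore vanishes identically. ∎

The number two is optimal.

**Theorem 3.3.** *Let $N=\|\cdot\|_\infty$. For every $\varepsilon>0$, there are a dimension $p$ and a family of diagonal covariances, all with $\chi\le\varepsilon$, with the following property in the Gaussian model. Every estimator based on one resample has Kolmogorov error at least $0.3$, with probability at least $1/25$, at some member of the family.*

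### 3.2 Finite-Sample Bounds

Let $\mathcal A$ consist of the sets
$$\{x:N(ax+y)\le t,\ N(a'x+y')\le t\},\qquad a,a',t\in\mathbb R,\quad y,y'\in\mathbb R^p.$$
For the maximum norm, these are rectangles. Write $P^*$ for probability given the data.

**Theorem 3.4.** *Suppose that, for some $\Sigma\ne0$,*
$$\sup_t\big|P(N(\sqrt n(\hat\psi_n-\psi))\le t)-F_\Sigma(t)\big|\le\mathcal E_1,$$
*and that, on an event of probability at least $1-\beta$,*
$$\sup_{A\in\mathcal A}\big|P^*(D_1\in A)-P(\Sigma^{1/2}Z\in A)\big|\le\mathcal E_2.$$
*Put $v=V_B+3B\mathcal E_2$, where $V_B$ is the variance in the Gaussian model. Then $E^*\|\hat F_B-F_\Sigma\|_\infty\le Cv^{1/3}$ on that event, and*
$$|P(\psi\in\mathcal C)-(1-\alpha)|\le\mathcal E_1+\beta+2\sqrt v.$$

These hypotheses are vector versions of those in Theorem 3.1 of Lam and Liu (2023), and the proof uses their idea of replacing one resample at a time. Nothing else is assumed about the estimator.

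### 3.3 Simultaneous Intervals

Take $N=\|\cdot\|_\infty$ and $p\ge2$. Let $\pi_j$ be the probability that coordinate $j$ of $\Sigma^{1/2}Z$ is largest in absolute value, with ties broken uniformly. Set
$$\lambda=\|\Sigma\|_{\rm op}\max_j\pi_j.$$

**Theorem 3.5.** *Suppose $0<\sigma_0^2\le\Sigma_{jj}\le1$ for all $j$.*

*(a) $\chi\le C_1(\lambda\log^2p)^{1/6}$, where $C_1$ depends only on $\sigma_0$.*

*(b) If $\lambda\le p^{-\delta}$ with $\delta\in(0,1]$, then $V_B\le C_2(\log p)^{-(B-1)/2}$, where $C_2$ depends only on $\sigma_0,\delta,B$.*

*(c) If $\|\Sigma\|_{\rm op}\le p^{o(1)}$ as $p\to\infty$, the hypothesis of (b) eventually holds with $\delta$ depending only on $\sigma_0$.*

Much stronger dependence is allowed when $\Sigma$ is invariant under a transitive group of coordinate permutations. Then $\pi_j=1/p$, so $\|\Sigma\|_{\rm op}=o(p/\log^2p)$ already gives $\chi\to0$.

**Corollary 3.6.** *Let $\hat\psi_n$ be the mean of $n$ i.i.d. vectors whose centered coordinates have uniformly bounded sub-exponential norms and variances in $[\sigma_0^2,1]$, with $\sigma_0>0$ fixed. If $\lambda\log^2p\to0$ and $\log p=o(n^{1/7})$, then with $B=2$,*
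$$\|\hat F_2-F_\Sigma\|_\infty\to0\ \text{in probability},\qquad P(\psi\in\mathcal C)\to1-\alpha.$$

For comparison, applying Bonferroni's correction to cheap bootstrap intervals gives a critical value of order $p^{1/B}$. Here $\hat q=O_P(\sqrt{\log p})$.

### 3.4 Norms with Symmetry

**Theorem 3.7.** *Let $\Sigma=I$, and suppose the orthogonal maps preserving $N$ act irreducibly on $\mathbb R^p$. Then*
$$\omega\le\chi\le\omega+\sqrt{2\omega},\qquad\text{where }\ \omega=\sup_{t>0}P\big(t<N(Z)\le te^{1/\sqrt p}\big).$$

In this setting, two resamples suffice exactly when $\log N(Z)$ spreads out on a scale larger than $p^{-1/2}$. For the spectral norm on $k\times k$ matrices, $p=k^2$ and the Tracy–Widom law gives the scale $k^{-2/3}$ (Johnstone, 2001). Hence two resamples suffice. For the $\ell_q$ norm with fixed $q<\infty$, the central limit theorem gives the scale $p^{-1/2}$. Hence no bounded number suffices.

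## 4. Discussions and Other Connections

The results have three limitations. The function $\Omega$ comes from a compactness argument and is not explicit. The explicit rate for maxima is logarithmic, so more than two resamples are advisable at practical dimensions; we report no experiments. Finally, the method does not check that $\chi$ is small, and it can undercover when $\chi$ is not, as for $p=1$.

Earlier work with fixed $B$ concerns coverage. Order statistics give valid regions once $B$ is about $1/\alpha$ (Hall, 1986; Paul and Kuchibhotla, 2026). Student pivots allow smaller $B$ for scalar targets (Lam, 2022; Lam and Liu, 2023), and admit higher-order refinements (He, Lam and Yan, 2026). These methods account for Monte Carlo error, whereas here it vanishes. Averaging over rotations is classical Rao–Blackwellization, and is related to rotation tests (Langsrud, 2005).

Benjamini, Kalai and Schramm (1999) proved that degree-one weight decides the noise sensitivity of monotone Boolean functions. Keller, Mossel and Sen (2014) gave a Gaussian version using coordinatewise geometric influences. De, Nadimpalli and Servedio (2022) introduced the quadratic form of $J(K)$ as a notion of influence for symmetric convex sets and developed the analogy with monotone functions. To our knowledge, Theorem 3.2 is new. Passing from an inequality between neighboring degrees to a differential inequality is in the spirit of Eldan and Gross (2022). The cancellation in Lemma A.1 is modeled on weak monotonicity of quantum entropy (Lieb and Ruskai, 1973). The use of hypercontractivity for maxima follows Chatterjee (2014).

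## References

- Benjamini, I., Kalai, G., and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90.
- Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.
- Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.
- De, A., Nadimpalli, S., and Servedio, R. (2022). Convex influences. *ITCS*.
- Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.
- Eldan, R. and Gross, R. (2022). Concentration on the Boolean hypercube via pathwise stochastic analysis. *Invent. Math.* 230.
- Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. *Ann. Statist.* 14.
- He, S. and Lam, H. (2024). Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.
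- He, S., Lam, H., and Yan, Y. (2026). Studentized cheap bootstrap: achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.
- Johnstone, I. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.
- Keller, N., Mossel, E., and Sen, A. (2014). Geometric influences II: correlation inequalities and noise sensitivity. *Ann. Inst. H. Poincaré Probab. Statist.* 50.
- Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.
- Lam, H. and Liu, Z. (2023). Bootstrap in high dimension with low computation. *ICML*. arXiv:2210.10974.
- Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.* 15.
- Lieb, E. and Ruskai, M. B. (1973). Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.* 14.
- Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

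## Appendix A. Proof of Theorem 3.2

We first construct test vectors for the Hessian of a convex function. A singular value decomposition would give (i)–(iii) below. The work is to obtain (iv) at the same time.

**Lemma A.1.** *For $\eta\in(0,1/10)$ there is $C_\eta$ with the following property. For every symmetric third-order tensor $T$ with $\|T\|=1$, in any dimension, there are finitely many vectors $v_l$ and matrices $M_l$ such that*

1. *(i) $\sum_l\langle T,v_l\otimes M_l\rangle\ge1-3\eta$;*
2. *(ii) $\|\sum_lv_lv_l^\top\|\le1$;*
3. *(iii) $\|\operatorname{Sym}\sum_lM_l\otimes M_l\|\le1+C\eta$;*
4. *(iv) $\|\sum_lM_l^\top M_l\|\le C_\eta$.*

*Proof.* View $T_{lij}$ as a matrix with rows $l$ and columns $(i,j)$. Choose coordinates in which $TT^\top=\operatorname{diag}(\sigma_l^2)$, so $\sum\sigma_l^2=1$. Coordinates with $\sigma_l=0$ do not occur in $T$ and may be deleted. All $O(\eta)$ terms below have universal constants.

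*Step 1: Scales.* Put $H=\lceil1/\eta\rceil$ and $\theta=\eta^{2H}$. Define integers $h_l$ by $\eta^{2h_l+2}<\sigma_l\le\eta^{2h_l}$. Choose $r\in\{0,\dots,H-1\}$ such that the indices with $h_l\equiv r\pmod H$ have $\sum\sigma_l^2\le\eta$. Call the other indices *active*.

The *scale* of $l$ is $x_l=\lfloor(h_l-r)/H\rfloor$. Then $\theta^{x_l+2}\le\sigma_l\le\theta^{x_l}$. Active indices with $x_l<x_{l'}$ satisfy
$$\sigma_{l'}/\sigma_l\le\eta^{2(x_{l'}-x_l)}.$$
Let $T_{[s]}$ be the submatrix of rows of scale $s$, and let $w_s=\|T_{[s]}\|^2$. We have
$$\|T_{[s]}\|_{\rm op}\le\theta^s,\qquad\sum_sw_s=1.\tag{1}$$

*Step 2: Construction.* The *gap* of $(l,i,j)$ is the largest of its three scales minus the second largest. Choose $L\in\{5\cdot4^m:0\le m<H\}$ such that triples with gap in $(L,4L]$ carry at most $\eta$ of $\sum T_{lij}^2$.

A triple has *type 0* if its gap is at most $L$. It has *type 1* if its gap exceeds $4L$ and its largest scale is not $x_l$. Both types satisfy
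$$x_l\le\max(x_i,x_j)+L.\tag{2}$$

Let $S^u$ be $T$ restricted to triples of type $u$ with $l$ active. Let $Q^2$ be the block-diagonal part, by scale, of
$$S^0(S^0)^\top+\tfrac32S^1(S^1)^\top.$$
By symmetry of $T$, type 1 accounts for exactly two thirds of the mass with gap above $4L$. Hence $1-\frac52\eta\le\operatorname{tr}Q^2\le1$.

Rotate the active coordinates within each scale so that $Q=\operatorname{diag}(q_l)$. This preserves (1) and the types. Each $q_l$ is at most $\sqrt{3/2}$ times the largest original active $\sigma$ of its scale. Retain an active row only if $q_l$ is at least $\eta$ times the smallest such $\sigma$. Set the other rows of $S^0,S^1$ to zero, which loses at most $\eta^2$ of the trace. From now on, sums involving $q_l$ run over retained rows. They satisfy
$$1-3\eta\le\sum q_l^2\le1,\qquad q_l\ge\eta\theta^{x_l+2},\qquad \frac{q_{l'}}{q_l}\le2\eta^{x_{l'}-x_l}\ \text{ if }x_l<x_{l'}.\tag{3}$$

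With $e_l$ the coordinate vectors, define
$$S=S^0+\tfrac32S^1,\qquad v_l=\sqrt{q_l}\,e_l,\qquad (M_l)_{ij}=q_l^{-1/2}S_{lij}\big(1+\operatorname{sign}(x_j-x_i)\big).$$
The symmetric part of $M_l$ is $q_l^{-1/2}S_l$, where $S_l=(S_{lij})_{ij}$. The sum in (i) is therefore $\langle T,S\rangle=\sum q_l^2$. This proves (i) and (ii).

*Step 3: Summing over scales.* Suppose $R_{lij}=T_{lij}\mu(l,i,x_j)$ and $R'_{lij}=T_{lij}\mu'(l,i,x_j)$, with complex multipliers of modulus at most one. We claim
$$\Big\|\sum_j\theta^{-x_j}R_{\cdot\cdot j}\otimes R'_{\cdot\cdot j}\Big\|\le2.\tag{4}$$
By symmetry of $T$, the part with $x_j=s$ is $\theta^{-s}T_{[s]}^\top T_{[s]}$ multiplied on both sides by diagonal contractions. By (1), it has operator norm at most $\theta^s$ and nuclear norm at most $\theta^{-s}w_s$. The parts at scales $s\le s'$ thus have inner product at most $\theta^{s'-s}w_s$ in modulus. Summing proves (4).

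Now regard $(M_l)_{ij}$ as a matrix $A$ with rows $(l,i)$ and columns $j$. The norm in (iv) is $\|A^\top A\|=\|AA^\top\|$. On the support of $A$ we have $x_j\ge x_i$, so (2) and (3) give $\theta^{x_j}/q_l\le\eta^{-1}\theta^{-L-2}$. Thus (4) proves (iv).

*Step 4: The uncrossed term.* Put
$$Y=\sum_lq_l^{-1}S_l\otimes S_l,\qquad Y^{uv}=\sum_lq_l^{-1}S^u_l\otimes S^v_l,\qquad(\tau Y)_{abcd}=Y_{acbd}.$$
The tensor in (iii) is $\operatorname{Sym}Y$. Since $Y$ is invariant under the eight permutations preserving the pairing $\{ab,cd\}$,
$$\|\operatorname{Sym}Y\|^2=\tfrac13\|Y\|^2+\tfrac23\langle Y,\tau Y\rangle.\tag{5}$$

Let $Y_s^{uv}$ be the part of $Y^{uv}$ with $x_l=s$, and put $m_{uv}=\sum_s\|Y^{uv}_s\|^2$. Let $Q_s$ and $P_s^u$ be the blocks of $Q$ and $S^u(S^u)^\top$ on retained rows of scale $s$. Then
$$\|Y_s^{uv}\|^2=\operatorname{tr}(Q_s^{-1}P_s^uQ_s^{-1}P_s^v),\qquad P_s^0+\tfrac32P_s^1=Q_s^2.$$
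Consequently,
$$m_{00}+3m_{10}+\tfrac94m_{11}=\sum q_l^2\le1.\tag{6}$$

Because $P_s^u\preceq Q_s^2$, the matrix $Y_s^{uv}$ has operator norm at most $\|Q_s\|_{\rm op}$ and nuclear norm at most $\operatorname{tr}Q_s$. By (3), inner products between different scales sum to $O(\eta)$. At a fixed scale, the four tensors $Y_s^{uv}$ have disjoint supports. Hence
$$\|Y^{uv}\|^2=m_{uv}+O(\eta),\qquad\|Y\|^2=m_{00}+\tfrac92m_{10}+\tfrac{81}{16}m_{11}+O(\eta).\tag{7}$$

*Step 5: Cancellation in the crossed term.* We have
$$\langle Y,\tau Y\rangle=\sum_{l,m,a,b,c,d}\frac{S_{lab}\,S_{lcd}\,S_{mac}\,S_{mbd}}{q_lq_m}.\tag{8}$$
Set
$$\delta_1=x_a+x_d-x_l-x_m,\qquad\delta_2=x_b+x_c-x_l-x_m.$$
We claim that the terms with $\max(\delta_1,\delta_2)>L$ sum to $O(\eta)$. We claim the same when each of the four factors is restricted by any condition on its three scales.

For terms with $\delta_1=k$,
$$\frac1{q_lq_m}=\theta^k\,\frac{\theta^{x_l}}{q_l}\,\frac{\theta^{x_m}}{q_m}\,\theta^{-x_a}\theta^{-x_d}.$$
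By Fourier inversion on the integers, $1\{\delta_1=k\}$ is an average of products of unimodular functions of single scales. Absorb these into the four factors. Sum over $a$ in the first and third factors, and over $d$ in the second and fourth. Apply (4) to both resulting tensors, and then Cauchy–Schwarz. By (3), the total has modulus at most $C\eta^{-2}\theta^{k-4}$.

The same argument applies to $\delta_2=k$, summing first over $b$ and $c$. If both $\delta_1=k$ and $\delta_2=k'$ are prescribed, it gives $C\eta^{-2}\theta^{\max(k,k')-4}$. Inclusion–exclusion and summation over $k,k'>L\ge5$ give $O(\eta^{-2}\theta^2)=O(\eta)$, as claimed.

*Step 6: The surviving terms.* Consider a nonzero term of (8) with $\delta_1,\delta_2\le L$ and some factor of type 1. By the symmetries of (8), assume this is the first factor and that
$$x_a>\max(x_l,x_b)+4L.$$
From $\delta_1\le L$ we get $x_d<x_m-3L$. Applying (2) to the fourth factor then gives $x_m\le x_b+L$. Now $\delta_2\le L$ gives $x_c\le x_l+2L$.

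It follows that $x_a>\max(x_m,x_c)+2L$. So the third factor also has type 1, with largest scale $x_a$. Repeating the argument with $(l,b)$ and $(m,c)$ exchanged gives
$$x_d<x_l-3L,\qquad x_l\le x_c+L,\qquad x_b\le x_m+2L.$$
Thus the second and fourth factors have gap at most $2L$, and must have type 0. Also $x_d<\min(x_b,x_c)$.

Every surviving term therefore either has four factors of type 0, or lies in one of four disjoint symmetric families. The family is determined by which of $a,b,c,d$ has the largest scale. By Step 5, we can drop the restriction $\delta_1,\delta_2\le L$ within each group at a cost of $O(\eta)$.

The first group then sums to $\langle Y^{00},\tau Y^{00}\rangle\le\|Y^{00}\|^2$. Each of the four families sums to $\frac94\langle Y',\tau Y'\rangle$, where
$$Y'_{abcd}=Y^{10}_{abcd}\,1\{x_a>x_b\}\,1\{x_c>x_d\}.$$
Since $Y^{10}$ is symmetric in $(a,b)$ and in $(c,d)$, we have $\|Y'\|^2\le\frac14\|Y^{10}\|^2$. Therefore
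$$\langle Y,\tau Y\rangle\le m_{00}+\tfrac94m_{10}+O(\eta).$$
Together with (5)–(7), this gives
$$\|\operatorname{Sym}Y\|^2\le m_{00}+3m_{10}+\tfrac{27}{16}m_{11}+O(\eta)\le1+O(\eta),$$
which proves (iii). ∎

**Lemma A.2.** *Let $g_n$ be convex 1-Lipschitz functions on spaces of arbitrary finite dimensions. If $W_2(g_n)\to0$, then $W_k(g_n)\to0$ for every $k\ge2$.*

*Proof.* For one such function $g$ and $\rho\in[0,1/2]$, let $T_j(y)=\nabla^j_yE\,g(y+\sqrt{1-\rho}Z)$. For a vector $v$ and a matrix $M$, put $w=v-M^\top Z/\sqrt{1-\rho}$. Convexity and Gaussian integration by parts give
$$\begin{aligned}0&\le E\big[w^\top\nabla^2g(y+\sqrt{1-\rho}Z)\,w\big]\\&=\langle T_2,vv^\top\rangle-2\langle T_3,v\otimes M\rangle+\langle T_4,M\otimes M\rangle+\frac{\langle T_2,M^\top M\rangle}{1-\rho}.\end{aligned}$$
For nonsmooth $g$, the last expression is nonnegative by mollification.

If $T_3\ne0$, apply Lemma A.1 to $T_3/\|T_3\|$. Insert $(\sqrt z\,v_l,M_l/\sqrt z)$ with $z>0$ and sum over $l$. Since $T_4$ is symmetric,
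$$2(1-3\eta)\|T_3\|\le z\|T_2\|+z^{-1}\big((1+C\eta)\|T_4\|+2C_\eta\|T_2\|\big).$$
Optimizing in $z$ and renaming $\eta$, we obtain for every $\eta>0$
$$\|T_3\|^2\le(1+\eta)\|T_2\|\|T_4\|+C_\eta\|T_2\|^2.\tag{9}$$

By the Hermite expansion, the $j$th derivative of $\sum_kW_k(g)\rho^k$ equals $E\|T_j(\sqrt\rho Z)\|^2$. Let $u(\rho)$ be the second derivative. Averaging (9) and using Cauchy–Schwarz yields
$$u'\le(1+\eta)\sqrt{uu''}+C_\eta u\quad\text{on }[0,1/2].\tag{10}$$

We have $\sum_kkW_k(g_n)=E\|\nabla g_n\|^2\le1$. So every subsequence has a further subsequence along which all $W_k(g_n)$, $k\geq1$, converge. The functions $u_n$ and their derivatives then converge on $[0,1/2]$. The limit is a power series $u$ satisfying (10) and $u(0)=0$.

If $u\not\equiv0$, then $u=c\rho^m(1+O(\rho))$ with $c>0$ and $m\ge1$. Divide (10) by $c\rho^{m-1}$ and let $\rho\to0$. This gives $m\le(1+\eta)\sqrt{m(m-1)}$, which is false for small $\eta$. Hence $u\equiv0$. ∎

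*Proof of Theorem 3.2.* Passing to subsequences, we may assume $P(Z\in K_n)$ stays away from 0 and 1. Otherwise the total variance of $1_{K_n}$ vanishes and there is nothing to prove. Suppress $n$ and set
$$f(y)=P\big((y+Z)/\sqrt2\in K\big),\qquad g=-\Phi^{-1}(f).$$
Ehrhard's (1983) inequality says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets, so $g$ is convex. It is even, and it is 1-Lipschitz by the Neyman–Pearson lemma for Gaussian shifts. Since $E\Phi(-g)=P(Z\in K)$ and $\operatorname{Var}g\le1$, the means $Eg$ are bounded.

For any symmetric convex $A$, we have $J(A)\succeq0$. Indeed, for a unit vector $e$, the function $P(Z\in A\mid e^\top Z=z)$ is even and log-concave by Prékopa's theorem. It is therefore nonincreasing in $|z|$ and positively correlated with $1-z^2$.

Let $g_R$ be $g$ clipped to $[-R,R]$. We have $f=\int1\{g\le c\}\phi(c)\,dc$ and $E[f(Z)(I-ZZ^\top)]=J(K)/2$. Hence
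$$0\preceq E[g_R(Z)(ZZ^\top-I)]=\int_{-R}^RJ(\{g\le c\})\,dc\preceq\frac{J(K)}{2\phi(R)}.$$
Thus $W_2(g_R)\to0$ for fixed $R$. By Gaussian concentration, $E(g-g_R)^2\to0$ as $R\to\infty$, uniformly in $n$. So $W_2(g)\to0$.

By evenness $W_1(g)=0$. Lemma A.2 and $\sum kW_k(g)\le1$ now imply $\operatorname{Var}g\to0$. Finally,
$$\sum_{k\ge1}2^{-k}W_k(K)=\operatorname{Var}f\le\operatorname{Var}g\to0.\qquad∎$$

## Appendix B. Other Proofs

We use two elementary facts. First, Bessel's inequality gives
$$\|E[f(Z)(I-ZZ^\top)]\|^2\le2\operatorname{Var}f.\tag{11}$$
Second, let $F$ be a continuous distribution function and $\hat F$ a random distribution function with $\sup_tE(\hat F(t)-F(t))^2\le v$. Comparing them at $R$ equally spaced quantiles of $F$ gives
$$E\|\hat F-F\|_\infty^2\le\min_{R\ge1}(2R^{-2}+2Rv)\le Cv^{2/3}.\tag{12}$$

*Proof of Theorem 3.1.* (a) Write $D_b=\Sigma^{1/2}Z_b$. For unit vectors $s,s'$, the vectors $\sum s_bZ_b$ and $\sum s'_bZ_b$ are standard Gaussians with correlation $s^\top s'$. Therefore
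$$\operatorname{Var}\hat F_B(t)=\sum_{k\ge2\text{ even}}W_k(K_t)\,Es_1^k.\tag{13}$$
For $B\ge2$ and even $k$, we have $Es_1^k\le\binom k{k/2}2^{-k}\le k^{-1/2}$. So (13) is at most $\sum_{1\le k\le R}W_k(K_t)+R^{-1/2}$ for every $R$. By Theorem 3.2, $\sup_{B\geq2}V_B\to0$ along every sequence with $\chi\to0$.

The likelihood ratio $\Lambda$ of $\mathcal N(0,I+\Delta)$ to $\mathcal N(0,I)$ satisfies
$$E\Lambda^2=\det(I-\Delta^2)^{-1/2}\le(1-\|\Delta\|^2)^{-1/2}.\tag{14}$$
Cauchy–Schwarz and (12) give $E_{\Sigma'}\|\hat F_2-F_\Sigma\|_\infty\le CV_2^{1/3}$ for all $\Sigma'\in\mathcal U(\Sigma)$. Since $E_{\Sigma'}\hat F_2=F_{\Sigma'}$, the same bound holds for $\|F_{\Sigma'}-F_\Sigma\|_\infty$. Now define $\Omega(x)$ as the supremum of both quantities in (a) over all problems with $\chi\le x$.

(b) Choose $t$ with $\|J(K_t)\|=\chi$; by (11), $\chi<1$. We may assume $\chi>0$. Put $\epsilon=\chi/(4\sqrt B)$ and $\Delta=\epsilon J(K_t)/\chi$, and let $\Sigma'$ be the corresponding covariance. The Hermite expansion of $\Lambda$ begins
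$$1+\tfrac12(Z^\top\Delta Z-\operatorname{tr}\Delta).$$
By (14), the remainder has squared norm at most $(1-\epsilon^2)^{-1/2}-1-\epsilon^2/2\le\epsilon^4$. Hence
$$F_\Sigma(t)-F_{\Sigma'}(t)\ge\frac{\epsilon\chi}2-\epsilon^2\ge\frac{\chi^2}{16\sqrt B}.$$
The two laws of $B$ resamples have total variation distance at most
$$\tfrac12\big((1-\epsilon^2)^{-B/2}-1\big)^{1/2}<\tfrac13.$$
Le Cam's two-point argument finishes the proof. ∎

*Proof of Theorem 3.3.* Fix $m\ge10$. For a scalar standard normal $\xi$, choose $t'<t_0$ with $P(|\xi|>t_0)=1/m$ and $P(|\xi|>t')=2/m$. Split the $p$ coordinates into $m$ equal blocks, with $p\ge2m$, and put $\sigma^2=t_0^2/(2\log p)$. The family consists of $\Sigma_0=\sigma^2I$ and all matrices obtained by changing one variance in each block to 1.

For a diagonal covariance, put $a_j=t/\sqrt{\Sigma_{jj}}$, $r_j=P(|\xi|>a_j)$ and $R=\sum r_j$. The matrix $J(K_t)$ is diagonal, with entries $2a_j\phi(a_j)\prod_{i\ne j}(1-r_i)$. We have $(a_j\phi(a_j))^2\le Cr_j^{3/2}$. Each variance occurs at least $m$ times, so $r_j\le R/m$. Thus
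$$\|J(K_t)\|^2\le CR^{3/2}e^{-2R}m^{-1/2}\le Cm^{-1/2}.$$
Take $m$ large enough that $\chi\le\varepsilon$, and then let $p\to\infty$.

We have $F_{\Sigma_0}(t_0)\to1$, while $F_\Sigma(t_0)\le1/e$ for all other members. Choose the changed coordinates independently and uniformly in their blocks. With probability $(1-2/m)^m\ge1/10$, all their values lie in $[-t',t']$.

Given this event, the blocks are independent. Let $f$ be the standard normal density conditioned on $[-t',t']$, and let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Each block has chi-square divergence from its law under $\Sigma_0$ at most
$$\frac mp\int\frac{f^2}{\phi_\sigma}=O\big(p^{(t'/t_0)^2-1}\big)\to0.$$
If $P_{\Sigma_0}(\tilde F(t_0)>0.68)<1/2$, the estimator fails at $\Sigma_0$. Otherwise this event has probability at least $1/20-o(1)$ under the mixture, and the estimator fails at another member. ∎

*Proof of Theorem 3.4.* Work on the stated event, and write $F=F_\Sigma$. Fix $s,s'$ and all but one of the $D_b$. As a condition on the remaining vector, the event
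$$\Big\{N\Big(\sum s_bD_b\Big)\le t,\ N\Big(\sum s'_bD_b\Big)\le t\Big\}$$
belongs to $\mathcal A$. Replacing the resamples one at a time by Gaussians therefore changes each of $E^*\hat F_B(t)$ and $E^*\hat F_B(t)^2$ by at most $B\mathcal E_2$. Hence $E^*(\hat F_B(t)-F(t))^2\le v$, and (12) gives the first claim.

Chebyshev's inequality and continuity of $F$ give
$$1-\min\Big\{1,\frac v{(1-\alpha-F(t))_+^2}\Big\}\le P^*(t\le\hat q)\le\min\Big\{1,\frac v{(F(t)-1+\alpha)_+^2}\Big\}.$$
Both bounds are deterministic nonincreasing functions with values in $[0,1]$. Their integrals against $dF$ lie within $2\sqrt v$ of $1-\alpha$. Evaluate them at $t=N(\sqrt n(\hat\psi_n-\psi))$ and take expectations. Replacing the law of this variable by $F$ costs at most $\mathcal E_1$, and the exceptional event costs at most $\beta$. ∎

*Proof of Theorem 3.5.* Let $X=\Sigma^{1/2}Z$, let $y_j$ be the rows of $\Sigma^{1/2}$, and let $\iota$ be the maximizing coordinate. Let $f$ equal 1 when $\|X\|_\infty\le t$ and 0 when $\|X\|_\infty\ge t+h$, with linear interpolation in between. Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) gives
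$$E(f-1_{K_t})^2\le P(t<\|X\|_\infty\le t+h)\le Ch\sqrt{\log p}/\sigma_0.\tag{15}$$

(a) Take a symmetric $\Delta$ with $\|\Delta\|=1$. Integration by parts gives
$$|E f(Z)(Z^\top\Delta Z-\operatorname{tr}\Delta)|\le h^{-1}E|\langle\Delta y_\iota,Z\rangle|.$$
Here $|\langle\Delta y_\iota,Z\rangle|$ is at most $\|\Delta y_\iota\|$ times the largest absolute value of $p$ standard normals. Also
$$E\|\Delta y_\iota\|^2\le\max_j\pi_j\operatorname{tr}(\Delta\Sigma\Delta)\le\lambda.$$
By Cauchy–Schwarz, (11) and (15),
$$\chi\le C\big(h\sqrt{\log p}/\sigma_0\big)^{1/2}+Ch^{-1}\sqrt{\lambda\log p}.$$
Choose $h\sqrt{\log p}=(\lambda\log^2p)^{1/3}$.

(b) Put $\rho=\delta/12$. Let $\iota'$ be the maximizer for a copy of $Z$ with correlation $r\in[0,\rho]$. Gaussian hypercontractivity gives
$$P(\iota=i,\iota'=j)\le(\pi_i\pi_j)^{1/(1+r)}\le p^{3\rho}\pi_i\pi_j+p^{-3/(1+\rho)}.$$
Since $\sum_j\Sigma_{ij}^2\le\|\Sigma\|_{\rm op}$, Cauchy–Schwarz gives $\sum_{ij}|\Sigma_{ij}|\pi_i\pi_j\le\sqrt\lambda$.

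The derivative of $\sum_kW_k(f)r^k$ is the expected inner product of $\nabla f$ at the two copies. It is therefore at most $h^{-2}E|\Sigma_{\iota\iota'}|\le2h^{-2}p^{-\delta/4}$. Take $h=p^{-\delta/12}$, integrate in $r$, and use (15). With constants depending on $\sigma_0$ and $\delta$,
$$\sum_{k\ge1}W_k(K_t)\rho^k=O(p^{-\delta/13}).$$
For a small $c=c(\delta)>0$, the degrees $1\le k\le c\log p$ thus have total weight $O(p^{-\delta/26})$. Insert this in (13) and use the beta moment bound $Es_1^k=O(k^{-(B-1)/2})$.

(c) Each row of $\Sigma$ has at most $4\|\Sigma\|_{\rm op}/\sigma_0^4$ entries exceeding $\sigma_0^2/2$ in absolute value. For large $p$, a greedy choice gives at least $\sqrt p$ coordinates with pairwise $E(X_i-X_j)^2\ge\sigma_0^2$. Sudakov's minoration yields $\mu:=E\|X\|_\infty\ge\sigma_0\sqrt{\log p}/C$. By Gaussian concentration,
$$\pi_j\le P(\|X\|_\infty\le\mu/2)+P(|X_j|>\mu/2)\le3e^{-\mu^2/8}.\qquad∎$$

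*Proof of Corollary 3.6.* Under the stated tail and variance assumptions, Propositions 2.1 and 4.3 of Chernozhukov et al. (2017) give Gaussian approximation over all rectangles for the mean and its empirical bootstrap. They yield $\beta=1/n$ and
$$\mathcal E_1,\mathcal E_2=O\big((\log^7(pn)/n)^{1/6}\big).$$
Theorems 3.5(a) and 3.1(a) give $V_2\to0$. Apply Theorem 3.4. ∎

*Proof of Theorem 3.7.* The symmetric matrix $J(K_t)$ commutes with an irreducible group, so it is a multiple of $I$. Differentiating $F_I(t)=P(Z\in tK_1)$ gives $\operatorname{tr}J(K_t)=tF_I'(t)$. Thus $\|J(K_t)\|=tF_I'(t)/\sqrt p$.

It follows that $F_I(te^{1/\sqrt p})-F_I(t)$ is the average of $\|J(K_{t'})\|$ over $\log t'\in[\log t,\log t+1/\sqrt p]$. This gives $\omega\le\chi$. Conversely, some $t'$ in this range has $\|J(K_{t'})\|\le\omega$, and (11) gives $\|J(K_t)-J(K_{t'})\|\le\sqrt{2\omega}$. ∎
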